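# Tensor Robust PCA without Incoherence: Recovering Most Slices beyond the Planted Clique Barrier in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract:** Exact recovery guarantees for tensor robust PCA assume incoherence. This paper removes that assumption, at the price of superpolynomial time and a small exceptional set of slices. Let an $n\times n\times n_3$ tensor of tubal rank $r$, with $n_3$ polynomial in $n$, be corrupted by arbitrary values at independent random positions, at a fixed rate below $1/2$. For $1\le K\le n^{\varepsilon}$ with $\varepsilon<1/20$, we recover it outside $O(r\sqrt{nn_3}/K)$ horizontal and lateral slices. The cost is $\exp(O(K^6\log^2 n))$ real operations and SVDs per bit of precision. Recovery is stable under dense noise and exact for noiseless integer data. In particular, almost all rows and columns of every matrix of rank $n^{1/2+\varepsilon}$ are recovered in time $\exp(n^{6\varepsilon+o(1)})$ per bit. For noiseless integer $n\times n\times n$ tensors of polylogarithmic tubal rank in general position, we recover every entry in quasi-polynomial time.

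**Keywords:** tensor robust PCA; tensor SVD; incoherence; planted clique; subexponential algorithms

## 1. Introduction

Multi-way sensor data often combine a low-dimensional signal with dense noise, gross errors and missing values. The low-tubal-rank model [2,3] describes signals built from shifted and filtered copies of a few sources. Fang, Wei and Zhang [1] studied the recovery of such a signal $L_0\in\mathbb R^{n_1\times n_2\times n_3}$ from

$$M=O\odot(L_0+S_0+E_0),\tag{1}$$

where $S_0$ contains the gross errors, $\|E_0\|_F\le\delta$, and $O$ is a binary mask. With all entries observed, they gave an error bound proportional to $\delta$ under tensor incoherence conditions. They also asked how those conditions could be checked from corrupted data.

This leads to a more basic question: what can be recovered if we know only the rank?

Some loss is unavoidable, because a tensor with one nonzero entry looks like an error. There is also a computational obstacle. Robust PCA contains the planted clique problem [6], so a rank-one block on far fewer than $\sqrt n$ rows is believed to be invisible in polynomial time. Once $r\gg\sqrt n$, such blocks can cover every row of an $n\times n$ matrix. For tensors, the corresponding scale is $\sqrt{nn_3}$ slices per unit of rank. Thus a cubic tensor is already at this scale when its tubal rank is one.

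We show how to pass this barrier. Theorem 1 reduces the number of lost slices to $O(r\sqrt{nn_3}/K)$, in time exponential in $K^6\log^2(nn_3)$, for $K$ up to a small power of $n$. It assumes nothing about the singular vectors, spikiness or condition number of $L_0$. Theorem 2 recovers all entries of noiseless integer tensors under an algebraic condition, with a larger $K$.

The main idea is a local-to-global argument. A nuclear-norm-penalized $l_1$ fit leaves an error that is small in $l_1$-norm but may still have many large singular values. A count of 4-cycles shows that such an error must be dense on some small submatrix of the block circulant matrix. We enumerate those submatrices and repair them. Adaptive rescaling of slices lets us repeat this step without accumulating losses.

Section 2 gives preliminaries and related works. Section 3 states the guarantees, and Section 4 presents the algorithms. Section 5 concludes. All proofs are in the appendix.

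## 2. Preliminaries and Related Works

**Notations.** Put $n=\max\{n_1,n_2\}$ and $N=nn_3\ge2$. A *slice* means a horizontal or lateral slice, and $\mathcal I$ is the set of all $n_1+n_2$ slices. Entry $(i,j,k)$ lies in the two slices $i$ and $j$.

For $B\subseteq\mathcal I$, the tensor $X_{\setminus B}$ is $X$ with the slices in $B$ set to zero. For $s\in\mathbb R^{\mathcal I}$, write

$$X^{[s]}_{ijk}=2^{-s_i-s_j}X_{ijk},\qquad |s|=\sum_i|s_i|,\qquad s(B)=\sum_{i\in B}s_i .$$

The norms $\|\cdot\|_1$ and $\|\cdot\|_F$ are entrywise. The symbols $C,C_0,C_1,\dots$ denote absolute constants.

### 2.1. Tensor Singular Value Decomposition

The block circulant matrix $\mathbf X$ of $X$ has rows $(i,a)$, columns $(j,b)$ and entries $X_{i,j,a-b}$, where $a,b\in\mathbb Z_{n_3}$. Each row or column belongs to one slice and lists the entries of that slice once. The t-product is the product of these matrices, and the t-SVD computes their SVD [2,3]. By the singular values $\sigma_l$ of $X$ we mean those of $\mathbf X$.

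**Definition 1 (Rank and norms).** The average rank of $X$ is $\operatorname{rank}(\mathbf X)/n_3$. It is at most the tubal rank. Define

$$\|X\|_*=\frac1{n_3}\sum_l\sigma_l,\qquad \|X\|_{(4)}^4=\frac1{n_3}\sum_l\sigma_l^4,\qquad \|X\|_{\rm sp}=\max_l\sigma_l .$$

The factorization norm $\|X\|_{\rm fac}$ is the least $c$ such that $\mathbf X_{pq}=\langle x_p,y_q\rangle$ for vectors satisfying $\|x_p\|^2,\|y_q\|^2\le c$.

Here $\|\cdot\|_*$ is the tubal nuclear norm, its dual is $\|\cdot\|_{\rm sp}$, and $\|X\|_F^2=n_3^{-1}\sum_l\sigma_l^2$. Thresholding singular values preserves the block circulant form. We use two elementary facts.

- **(F1)** Multiplying slices by numbers in $[0,c]$ multiplies each singular value, each absolute entry and the factorization norm by at most $c^2$.
- **(F2)** Every entry of $X$ is at most $\|X\|_{\rm fac}$ in absolute value. A submatrix of $\mathbf X$ with at most $t$ rows and $t$ columns has nuclear norm at most $t\|X\|_{\rm fac}$.

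**Definition 2 (Profile).** For a nonzero matrix with SVD $U\Sigma V^\top$, give row $p$ mass $(U\Sigma U^\top)_{pp}/\operatorname{tr}\Sigma$ and column $q$ mass $(V\Sigma V^\top)_{qq}/\operatorname{tr}\Sigma$. If its rows and columns belong to slices, its *profile* $\pi\in[0,1]^{\mathcal I}$ records the total mass in each slice. Thus $|\pi|=2$. For a tensor, $\pi(X)$ is the profile of $\mathbf X$.

**Definition 3 (Window).** Given an integer $t$, a *window* $W$ consists of at most $t$ rows and at most $t$ columns of the block circulant matrix. A position in $W$ is *simple* if no other position in $W$ represents the same tensor entry. The sum of absolute values over simple positions is denoted by $\|\cdot\|_W$.

There are at most $(N+1)^{2t}\le N^{4t}$ windows.

### 2.2. Related Works

The guarantees for principal component pursuit [4,5,8] and its tubal versions [1,3,7] assume incoherence. So does the recent optimal theory of nuclear norm completion [9]. Non-spikiness can replace incoherence [10,11], but the resulting bounds do not vanish with the noise.

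The closest guarantee of our type is due to Kelner, Li, Liu, Sidford and Tian [12]. They complete 99% of the rows and columns of an arbitrary low-rank matrix, without gross errors. We adopt their notion of recovery outside an unknown exceptional set. Diakonikolas, Park and Tzamos [13] handle randomly located errors in regression with a known design, using the rescaling of Forster [14]. Algorithm 2 uses their idea.

Our scale updates follow the filtering principle of robust statistics [15]. Enumerating small subsets to pass a spectral threshold is familiar from planted clique [16] and sparse PCA [17]. Lemma A5 is related to the principle of Arora, Barak and Steurer [18] that many large eigenvalues force a small non-expanding set. We know of no earlier trade-off of this kind for arbitrary low-rank matrices or tensors.

## 3. Theoretical Guarantees without Incoherence

### 3.1. The Observation Model

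Label an entry $e$ by $\xi_e=0$ if it is missing, by $\xi_e=-1$ if it is observed and may be corrupted, and by $\xi_e=1$ otherwise. The algorithm knows only which entries are missing.

**Assumption 1.** The labels are independent, and $\mathbb E\xi_e\ge\gamma$ for a known $\gamma\in(0,1]$. The tensor $S_0$ is supported on $\{e:\xi_e=-1\}$ and is otherwise arbitrary.

With full observation and corruption rate $\rho<1/2$, we may take $\gamma=1-2\rho$. Running times count real arithmetic operations, comparisons, exponentials, logarithms and SVDs.

### 3.2. A Theorem for Stable Recovery

**Theorem 1 (Recovery outside few slices).** *There are absolute constants $C,C_1$ with the following property. Suppose Assumption 1 holds, $r\ge1$ is an integer, $K\ge1$, and*

$$t:=\lceil C_1K^6\gamma^{-2}\log N\rceil\le n^{3/10}.\tag{2}$$

*With probability at least $1-2N^{-12}$, the following holds simultaneously for all $0<\delta\le\Lambda$, all $L_0$ of average rank at most $r$ with $\|L_0\|_F\le\Lambda$, all admissible $S_0$, and all $E_0$ with $\|E_0\|_F\le\delta$.*

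*Given $M,O,r,\gamma,K,\delta,\Lambda$, Algorithm 1 runs in time $N^{O(t)}\log(2\Lambda/\delta)$. For its output $\hat L$ there is a set $B^*\subseteq\mathcal I$ such that*

$$|B^*|\le \frac{Cr\sqrt{nn_3}}{\gamma K},\qquad \|(\hat L-L_0)_{\setminus B^*}\|_F\le\frac{n\delta}{\sqrt r}.\tag{3}$$

The algorithm does not identify $B^*$. The bound on $|B^*|$ is independent of the precision $\Lambda/\delta$.

**Remark 1.** Let $n_1=n_2=n$ and fix $\gamma$. The times below omit the factor $\log(2\Lambda/\delta)$.

- (I) If $E_0=0$ and $L_0$ is integer, take $\delta=1/(3n)$ and round the output. The result is exact outside $B^*$.
- (II) If $r\sqrt{n_3/n}\le n^\varepsilon$ with $0<\varepsilon<1/20$, take $K=n^\varepsilon\log n$. All but $O(n/\log n)$ slices are recovered in time $\exp(n^{6\varepsilon+o(1)})$. This covers matrices of rank $n^{1/2+\varepsilon}$ and cubic tensors of tubal rank $n^\varepsilon$.
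- (III) If $r$ and $n_3/n$ are bounded by powers of $\log n$, the same conclusion holds in quasi-polynomial time.

**Remark 2.** Polynomial time is not expected for $K=n^\varepsilon$, by the bipartite form of the reduction in [6]. Plant a $k\times k$ biclique in a random bipartite graph of density $1/2$, and delete each edge with probability $1/3$. The result is a rank-one binary matrix with entries flipped at rate $1/3$. Exact recovery outside $k/4$ slices detects the biclique, through the maximum matching in the support of the output. We do not claim that the exponent $6$ is optimal.

### 3.3. A Theorem for Complete Recovery

**Definition 4.** A tensor is in *$r$-general position* if every $r\times r\times n_3$ subtensor has the same average rank as the whole tensor.

This condition allows arbitrarily uneven magnitudes and arbitrarily bad conditioning.

**Theorem 2 (Exact recovery of all entries).** *Suppose Assumption 1 holds, $n_1=n_2=n$ and $E_0=0$. Let $L_0$ be a fixed integer tensor in $r$-general position, with $\|L_0\|_F\le\Lambda$ and $\Lambda\ge1$. With $C$ from Theorem 1, put*

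$$g=\lceil2000\,r\gamma^{-2}\log N\rceil,\qquad K=\max\{1,\;5Cgr\gamma^{-1}\sqrt{n_3/n}\}.$$

*If $g\le n$ and (2) holds, Algorithm 2 returns $L_0$ with probability at least $1-N^{-10}$, in time $N^{O(t)}(\log2\Lambda)^{O(1)}$.*

For fixed $\gamma$, and with $r$ and $n_3/n$ bounded by powers of $\log n$, the size conditions hold for large $n$ and the time is quasi-polynomial.

**Remark 3.** Consider the pure shift tensor $(L_0)_{ijk}=1(k\equiv a_i+b_j \bmod n_3)$. It is in $1$-general position, with $\|L_0\|_*=n$ and $\|L_0\|_1=n^2$. When $n_3>n$, the objective $\|L\|_*+\|S\|_1/\sqrt{nn_3}$ of [1,3] prefers $(0,L_0)$ to $(L_0,0)$. That program therefore fails even on clean data. Theorem 2 applies for $n_3$ up to $n$ times any fixed power of $\log n$.

## 4. Algorithms

### 4.1. Global Fitting with Local Repair

Let $C_0\ge8$ be the constant of Lemma A2, and set

$$\tau=C_0\sqrt N,\qquad \tau'=C_0\sqrt{t\log N},\qquad m=\frac{\tau r}{\gamma K},\qquad \Gamma=\frac rm,$$

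$$h_0=120Km,\qquad h_1=\frac{120\tau't\Gamma}{\gamma}.$$

Condition (2) gives $m\ge1$. If $m>n$, Theorem 1 holds with $B^*=\mathcal I$ and output zero. We therefore assume $m\le n$.

The subroutine $\operatorname{Fit}(R,\tau,d)$ returns a feasible point within $\tau d$ of the optimum of

$$\min_X\ \|O\odot(R-X)\|_1+4\tau\|X\|_*\quad\text{s.t.}\quad\|X\|_*\le9d.\tag{4}$$

In its window version $\operatorname{Fit}_W$, the variable is a matrix indexed by $W$, and $\|\cdot\|_*$ is the matrix nuclear norm. The loss is summed over the observed simple positions.

**Algorithm 1.** Multiply $M$ by $r/(n\delta)$. Set $L=0$, all $s_i=s_0:=\log_2(n\Lambda/\delta)$, and $T=\lceil2ns_0\rceil$. For rounds $\ell=1,\dots,T$, do the following.

1. *Global fit.* Put $R=(M-L)^{[s]}$ and $X=\operatorname{Fit}(R,\tau,4r)$. If $\|X\|_*>16r$, set $s\leftarrow s+\pi(X)$ and restart Step 1.
2. *Local fits.* For every window compute $X_W=\operatorname{Fit}_W(R,\tau',4t\Gamma)$. If some $\|X_W\|_*>16t\Gamma$, set $s\leftarrow s+\pi(X_W)$ for one such window and return to Step 1.
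3. *Repair.* Put $Y=X$ and $H=0$. While some window has $\|X_W-Y\|_W>8h_1$:
   - Overwrite the entries of $Y$ at its simple positions by those of $X_W$. Add the absolute changes to the corresponding entries of $H$.
   - If $\|H\|_1>4h_0$, add to each $s_i$ the fraction of $\|H\|_1$ lying in slice $i$, and return to Step 1.
4. *Truncation.* Put $L'=L+Y^{[-s]}$. Let $U\Sigma V^\top$ be the part of the SVD of $L'^{[s]}$ with singular values above $1/25$. While its rank exceeds $4rn_3$, set $s\leftarrow s+\pi(UV^\top)$ and recompute it, keeping $L'$ fixed. Then choose $L$ so that $L^{[s]}$ has block circulant matrix $U\Sigma V^\top$.
5. *Refinement.* Record $L_\ell=L$, and set $s_i\leftarrow\max\{s_i-1,0\}$ for all $i$.

Output the entrywise median of $L_1,\dots,L_T$, multiplied by $n\delta/r$.

We call each increase of $s$ in Steps 1–4 a *raise*. A raise reduces the weight of slices on which the current precision appears too ambitious.

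### 4.2. Recovering the Exceptional Slices

For sets $I,J$ of horizontal and lateral slices, let $\mathbf X(I,J)$ denote the corresponding submatrix of $\mathbf X$.

**Algorithm 2.** Replace each observed value that is not an integer in $[-\Lambda,\Lambda]$ by zero. Run Algorithm 1 with $\delta=1/(3n)$, and let $\hat L$ be its rounded output. Fix $\lfloor n/g\rfloor$ disjoint pairs $(I,J)$ with $|I|=|J|=g$. For each pair:

1. Let the columns of $F$ be the first maximal independent set of rows of $\hat{\mathbf L}(I,J)$.
2. Give each slice in $J$ weight one. Let $\Pi$ project onto the range of the row-weighted matrix $F$. While the diagonal of $\Pi$ sums to more than $8rn_3/g$ on some slice, halve the weight of the first such slice and recompute $\Pi$. Abandon the pair if more than $g\log\Lambda$ halvings occur.
3. Fit each horizontal slice of $M$, restricted to $J$, by a vector in the range of $F$. Minimize the weighted $l_1$ loss on observed entries. This estimates $\mathbf L_0(:,J)$.
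4. Estimate $\mathbf L_0(I,:)$ in the same way. Substitute the estimates into $\mathbf L_0(:,J)\,\hat{\mathbf L}(I,J)^\dagger\,\mathbf L_0(I,:)$.

Output the tensor produced by a majority of the pairs.

## 5. Conclusions

Within the range (2), a rank bound alone permits stable recovery from randomly located errors outside $O(r\sqrt{nn_3}/(\gamma K))$ slices. Additional time carries this guarantee a polynomial factor past the planted clique scale. For noiseless integer cubic tensors of polylogarithmic tubal rank, general position suffices for complete recovery in quasi-polynomial time.

The algorithms have large constants and are not intended for practical use. It remains open to find the best exponent of $K$, to extend the range of $K$, and to obtain polynomial time for every constant $K$.

## Appendix A. Proofs of Lemmas and Theorems

### Appendix A.1. The Proof of Theorem 1

#### Appendix A.1.1. Key Lemmas

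Below, $\epsilon$ denotes a vector of independent uniform signs.

**Lemma A1.** *Let $\mathcal K$ be a set of vectors indexed by distinct tensor entries, each of Euclidean norm at most $b$. With probability at least $1-e^{-u^2/(8b^2)}$, every $z\in\mathcal K$ satisfies*

$$\sum_e\xi_e|z_e|\ge\gamma\|z\|_1-2\,\mathbb E\sup_{y\in\mathcal K}\langle\epsilon,y\rangle-u.$$

*Proof.* Put $f(\xi)=\sup_{z\in\mathcal K}\sum_e(\mathbb E\xi_e-\xi_e)|z_e|$. Symmetrization gives $\mathbb Ef\le2\mathbb E\sup_z\sum_e\epsilon_e\xi_e|z_e|$.

By the contraction principle [19, Theorem 11.6], applying 1-Lipschitz maps that fix zero to the coordinates does not increase an expected Rademacher supremum. Hence $\mathbb Ef\le2\mathbb E\sup_z\langle\epsilon,z\rangle$.

The function $f$ is convex and $b$-Lipschitz. For such a function of independent variables in $[-1,1]$, one has $\mathbb P(f>\mathbb Ef+u)\le e^{-u^2/(8b^2)}$ [19, Theorem 6.10]. ∎

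**Lemma A2.** *There is an absolute constant $C_0\ge8$ such that, if $\log N\le t\le n$, the following hold with probability at least $1-2N^{-12}$. For every tensor $Z$,*

$$\sum_e\xi_e|Z_e|\ge\gamma\|Z\|_1-\tau\|Z\|_*.\tag{A1}$$

*For every window $W$ and every matrix $Z$ indexed by $W$,*

$$\sum_{e\text{ simple}}\xi_e|Z_e|\ge\gamma\|Z\|_W-\tau'\|Z\|_*.\tag{A2}$$

*Proof.* A matrix with at most $k$ rows and columns, and independent centered entries of subgaussian norm at most $a$, has spectral norm $O(a(\sqrt k+x))$ with probability at least $1-2e^{-x^2}$ [20, Theorem 4.4.5].

Apply this to the real and imaginary parts of the $n_3$ Fourier slices of a sign tensor, with $a=O(\sqrt{n_3})$. A union bound and $\log n_3\le n$ give $\mathbb E\|\epsilon\|_{\rm sp}=O(\sqrt N)$. Now (A1) follows from Lemma A1 for the nuclear unit ball, with $b=\sqrt{n_3}$ and $u^2=96n_3\log N$.

For a fixed window, take the matrix nuclear unit ball restricted to simple positions. Its expected Rademacher supremum is $O(\sqrt t)$, and $b=1$. Use $u^2=8(4t+12)\log N$ and take a union bound over the windows. ∎

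The rest of the proof of Theorem 1 is deterministic, on this event.

**Lemma A3.** *Let $X\ne0$ be a tensor, $B\subseteq\mathcal I$ and $x>0$.*

1. *$\|X-X_{\setminus B}\|_*\le\sqrt{2\pi(X)(B)}\,\|X\|_*$, and $\|X\|_{\rm fac}\le\|X\|_*$.*
2. *There is $a\ge0$ with $|a|\le2\|X\|_*/x$ and $\|X^{[a]}\|_{\rm fac}\le x$.*
3. *There is $a\ge0$ with $|a|\le2\|X\|_1/x$ such that every slice of $X^{[a]}$ has $l_1$-norm at most $x$.*

*Proof.* Write $\mathbf X=(U\Sigma^{1/2})(V\Sigma^{1/2})^\top$ and $\pi=\pi(X)$. Let $B_1,B_2$ be the horizontal and lateral slices in $B$.

The nuclear norm of a product is at most the product of the Frobenius norms. So the restriction of $X$ to $B_1$ has norm at most $\sqrt{\pi(B_1)}\|X\|_*$. The remaining part of $X-X_{\setminus B}$ has norm at most $\sqrt{\pi(B_2)}\|X\|_*$. This proves the first inequality.

By cyclic symmetry, a row of either factor that belongs to slice $i$ has squared norm $\pi_i\|X\|_*$. This proves the second inequality. It also proves part 2, with $a_i=\log_2^+(\pi_i\|X\|_*/x)$, since $\log_2^+y\le y$. For part 3, replace $\pi_i\|X\|_*$ by the $l_1$-norm of slice $i$. ∎

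**Lemma A4 (A fit is accurate or locates bad slices).** *Suppose $R=D+S+E$ on observed entries, where $S$ is supported on $\{\xi=-1\}$ and $\|E\|_1\le\tau d$. Let $X=\operatorname{Fit}(R,\tau,d)$.*

1. *If $\|X\|_*>4d$ and $\|D_{\setminus B}\|_*\le d$, then $\pi(X)(B)\ge1/32$.*
2. *Suppose $\|X\|_*\le4d$. Let $\mathcal P$ multiply slices by numbers in $[0,1]$, with $\|\mathcal PD\|_*\le d$. Then $\|\mathcal P(D-X)\|_1\le30\tau d/\gamma$.*

*The same holds on a window, with $\tau'$ and $\|\cdot\|_W$ replacing $\tau$ and $\|\cdot\|_1$.*

*Proof.* Let $Z=\mathcal P(D-X)$ for any multipliers in $[0,1]$. Replacing $X$ by $X+Z$ reduces the loss at a clean entry by at least $|Z_e|-2|E_e|$. At a corruptible entry it increases the loss by at most $|Z_e|$. By (A1), the total reduction in the loss is at least

$$\gamma\|Z\|_1-\tau\|Z\|_*-2\tau d.\tag{A3}$$

For part 1, put $x=\|X\|_*$ and suppose $\pi(X)(B)<1/32$. Take $Z=(D-X)_{\setminus B}$, so that $\|Z\|_*\le d+x$. Lemma A3 gives $\|X+Z\|_*\le d+x/4$, so $X+Z$ is feasible. The objective falls by at least

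$$-\tau(d+x)-2\tau d+4\tau(3x/4-d)=2\tau x-7\tau d>\tau d,$$

a contradiction.

For part 2, we have $\|Z\|_*\le5d$, so $X+Z$ is feasible. The penalty increases by at most $20\tau d$. Near-optimality and (A3) give $\gamma\|Z\|_1\le28\tau d$.

On a window, use (A2) and the matrix case of Lemma A3. ∎

**Lemma A5 (Local control gives spectral control).** *Let $\beta=K/(8t\sqrt{n_3})$. Suppose all entries of $A$ are at most $2\beta$ in absolute value, all slices have $l_1$-norm at most $K$, and $\|A\|_W\le h$ for every window. Then*

$$\|A\|_{(4)}^4\le\frac{3K^2h}{t^2}\|A\|_1 .$$

*Proof.* Fix a row $p$ and a column $q$ of $\mathbf A$. Put $u_{p'}=|\mathbf A_{p'q}|/K$ and $w_{q'}=|\mathbf A_{pq'}|/K$. These vectors have sums at most one and entries at most $\eta=1/(4t\sqrt{n_3})$.

Draw rows $p_1,\dots,p_t$ from $u$ and columns $q_1,\dots,q_t$ from $w$, independently. With the leftover probability, a draw is blank. The nonblank draws form a window.

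Condition on a nonblank pair $(p_a,q_b)$. Its tensor entry occurs in $n_3$ positions of $\mathbf A$, at most once in each row and column. The probability that another pair of draws represents this entry is therefore at most

$$2t\eta+t^2n_3\eta^2\le\frac12+\frac1{16}<\frac23.$$

Pairs without such a collision give distinct simple positions. Taking expectations gives

$$\frac{t^2}3\sum_{p',q'}u_{p'}|\mathbf A_{p'q'}|w_{q'}\le h.$$

Consequently,

$$\operatorname{tr}(\mathbf A\mathbf A^\top)^2\le\sum_{p,q}|\mathbf A_{pq}|\sum_{p',q'}|\mathbf A_{p'q}||\mathbf A_{p'q'}||\mathbf A_{pq'}|\le n_3\|A\|_1\frac{3K^2h}{t^2}.\qquad∎$$

**Lemma A6.** *Suppose a matrix $G$ has exactly $k$ singular values above $x>0$, with singular vectors $U,V$. Let $P,Q$ be orthogonal projections, and put*

$$\lambda=\|(I-P)U\|_F^2+\|(I-Q)V\|_F^2.$$

*Then $PGQ$ has at least $k-9\lambda$ singular values above $x/2$.*

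*Proof.* Write $G=U\Sigma V^\top+Z$, where $\|Z\|_{\rm sp}\le x$ and $ZV=0$. Let $\mathcal A$ and $\mathcal B$ be the spans of the eigenvectors with eigenvalue at most $1/9$ of $U^\top(I-P)U$ and $V^\top(I-Q)V$, respectively. Their codimensions sum to at most $9\lambda$.

The vectors $b\in\mathcal B$ with $\Sigma V^\top QVb\in\mathcal A$ thus form a space of dimension at least $k-9\lambda$. For nonzero $b$ in this space, the identity $ZQVb=-Z(I-Q)Vb$ gives

$$\|PGQVb\|\ge\Big(\big(\tfrac89\big)^{3/2}-\tfrac13\Big)x\|b\|>\tfrac x2\|b\|.$$

The min–max principle completes the proof. ∎

#### Appendix A.1.2. Proof of Theorem 1

Put $\theta=1/400$, and choose $C_1$ so large that $2\cdot10^6C_0C_1^{-1/2}\le\theta^4$. Then $t\ge\max\{K^6,\log N\}$.

We work after the normalization in Algorithm 1, so $\|E_0\|_F\le r/n\le\Gamma$. By Cauchy–Schwarz, $\|E_0\|_1\le\tau r$ and $\|E_0\|_W\le t\Gamma$. Since $s\ge0$ throughout, the noise hypotheses of Lemma A4 hold in every call.

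**(A) The invariant and the potential.** For the analysis only, we maintain a vector $v\ge s$. Whenever Step 1 begins, it will satisfy

$$\|(L_0-L)^{[v]}\|_*\le r,\qquad\|(L_0-L)^{[v]}\|_{\rm fac}\le\Gamma.\tag{A4}$$

Initially take $v=s$. We have $\|L_0\|_*\le\sqrt n\,(r/n)\Lambda/\delta$, so $\|L_0^{[v]}\|_*\le r/n\le\Gamma\le r$. Lemma A3 gives (A4).

Define

$$B=\{i:v_i\ge s_i+1\},\qquad\Phi=|s|+96|v-s|.$$

After a raise, replace $v$ by the coordinatewise maximum of $v$ and the new $s$. By (F1), this preserves all upper bounds stated at scale $v$.

Each raise adds a vector $\pi\in[0,1]^{\mathcal I}$ with $|\pi|=2$. It reduces $|v-s|$ by at least $\pi(B)$. Thus it reduces $\Phi$ by at least one if

$$\pi(B)\ge1/32.\tag{A5}$$

We will verify (A5) for every raise.

**(B) Raises in Steps 1–3.** Put $D=(L_0-L)^{[s]}$. By (A4) and (F1),

$$\|D_{\setminus B}\|_*\le4r,\qquad\|D_{\setminus B}\|_{\rm fac}\le4\Gamma.$$

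Lemma A4(1) and (F2) give (A5) for raises in Steps 1 and 2.

Suppose both steps pass. Lemma A4(2) gives

$$\|\mathcal P(D-X)\|_1\le h_0,\qquad\|\mathcal P(D-X_W)\|_W\le h_1\quad\text{for all }W,\tag{A6}$$

both for $\mathcal PZ=Z_{\setminus B}$ and for $\mathcal PZ=Z^{[v-s]}$.

Consider one overwrite in Step 3. Let $c>8h_1$ be its total absolute change, and let $c'$ be the part outside the slices in $B$. On those entries, the $l_1$ error of $Y$ is at least $c'-h_1$ before the overwrite and at most $h_1$ after it. So $\|(D-Y)_{\setminus B}\|_1$ decreases by at least $c'-c/4$. Summing over overwrites gives

$$\|H_{\setminus B}\|_1\le h_0+\tfrac14\|H\|_1.$$

If $\|H\|_1>4h_0$, at least half the mass of $H$ lies in slices of $B$. This proves (A5) for Step 3.

**(C) The error after a successful repair.** Suppose Step 3 finishes without a raise. It has made at most $h_0/(2h_1)$ overwrites, and $\|Y-X\|_1\le4h_0$. Put

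$$A=(D-Y)^{[v-s]}=(L_0-L')^{[v]}.$$

By (A6) and the stopping rule,

$$\|A\|_1\le5h_0,\qquad\|A\|_W\le9h_1\quad\text{for all }W.\tag{A7}$$

Let $\beta$ be as in Lemma A5. Since $t\le\sqrt n$ and $C_0\ge8$, we have $\Gamma\le\beta$. Split $A=A'+A''$, where $A''$ retains the overwritten entries with $|Y_e|>\beta$. On those entries, (A4) gives $|A_e|\le\Gamma+|Y_e|\le2Y_e^2/\beta$. Since $\|X_W\|_F\le16t\Gamma$,

$$\|A''\|_1\le\frac{h_0}{h_1}\frac{(16t\Gamma)^2}{\beta}
=\frac{2048\,m\gamma t^2\Gamma\sqrt{n_3}}{\tau'}
\le\frac{2048\,mKt^{3/2}}{\sqrt n}\le2048m.$$

The last step uses $K\le t^{1/6}$ and (2).

By Lemma A3, there are nonnegative vectors $a^1,a^2,a^3$ such that:

- all slices of $A'^{[a^1]}$ have $l_1$-norm at most $K$, and $|a^1|\le1200m$;
- all slices of $A''^{[a^2]}$ have $l_1$-norm at most $\theta$, and $|a^2|\le4096m/\theta$;
- $\|X^{[a^3]}\|_{\rm fac}\le\Gamma$, and $|a^3|\le32m$.

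Add $a^1+a^2+a^3$ to $v$, and rescale $A'$ and $A''$ accordingly. An entry of $A'$ is now at most $\Gamma+\beta$ in absolute value if it was overwritten, and at most $2\Gamma$ otherwise. Lemma A5 and (A7) give

$$\|A'\|_{(4)}^4\le\frac{135K^2h_0h_1}{t^2}\le2\cdot10^6\,\frac{K^3\tau'}{\gamma t}\,r\le\theta^4r.$$

All absolute row and column sums of $\mathbf A''$ are at most $\theta$, so its spectral norm is at most $\theta$. We have proved

$$(L_0-L')^{[v]}=A'+A'',\qquad\|A'\|_{(4)}^4\le\theta^4r,\qquad\|A''\|_{\rm sp}\le\theta.\tag{A8}$$

Such a decomposition persists when $v$ increases.

**(D) Truncation.** By (A8), $A'$ has at most $rn_3$ singular values above $\theta$. Since $\mathbf L_0$ has rank at most $rn_3$, the tensor $L'^{[v]}$ has at most $2rn_3$ singular values above $2\theta$. By (F1), $(L'^{[s]})_{\setminus B}$ has at most $2rn_3$ singular values above $8\theta$.

At a raise in Step 4, $L'^{[s]}$ has $k>4rn_3$ singular values above $1/25=16\theta$. Apply Lemma A6 with the projections that remove $B$. Then $\lambda=k\pi(B)$, and

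$$k-9k\pi(B)\le2rn_3<k/2.$$

Hence $\pi(B)>1/18$, which proves (A5).

When Step 4 finishes, $\|(L'-L)^{[v]}\|_{\rm sp}\le16\theta$, and $L_0-L$ has average rank at most $5r$. Each singular value of $(L_0-L)^{[v]}$ exceeds the corresponding singular value of $A'$ by at most $17\theta$. Therefore

$$\|(L_0-L)^{[v]}\|_F\le17\theta\sqrt{5r}+(5r)^{1/4}\|A'\|_{(4)}\le40\theta\sqrt r=\frac{\sqrt r}{10}.\tag{A9}$$

Its nuclear norm is at most $\sqrt5\,r/10\le r/4$. By Lemma A3, increasing $|v|$ by at most $2m$ makes its factorization norm at most $\Gamma/4$. Make this increase, and put

$$B_\ell=\{i:v_i\ge1\}.$$

At Step 5, also replace $v_i$ by $\max\{v_i-1,0\}$. Norms grow by at most four, so (A4) is restored. Slice $i$ reduces $\Phi$ by

$$\min\{s_i,1\}+96\big(\min\{v_i,1\}-\min\{s_i,1\}\big)\ge\min\{v_i,1\}.$$

Thus Step 5 reduces $\Phi$ by at least $|B_\ell|$.

**(E) Running time.** The potential increases only through the additions to $v$ in (C) and (D). Each occurs once per round. Together they cost at most $C_2m$, for an absolute constant $C_2$. Initially $\Phi\le2ns_0\le mT$, and always $\Phi\ge0$. The algorithm therefore terminates, and

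$$\#\{\text{raises}\}+\sum_{\ell=1}^T|B_\ell|\le(C_2+1)mT.\tag{A10}$$

Each attempt at Step 3 makes at most $1+h_0/(2h_1)=N^{O(1)}$ overwrites. In (4), both the Lipschitz constant and the ratio of the diameter to the required accuracy are $N^{O(1)}$. Projected subgradient descent thus implements each fit with $N^{O(1)}$ operations and SVDs. There are at most $N^{4t}$ windows, so (A10) gives the claimed time.

**(F) The output.** Let $B^*$ contain the slices that belong to more than $T/8$ of the sets $B_\ell$. By (A10), $|B^*|\le8(C_2+1)m$, which is the first bound in (3).

Fix an entry outside $B^*$. It lies outside $B_\ell$ in at least $3T/4$ rounds. In at least $T/2$ rounds, its error is at least the error of the median. Both properties hold in at least $T/4$ rounds. By (A9) and (F1),

$$\|(\hat L-L_0)_{\setminus B^*}\|_F^2\le\frac4T\sum_\ell\|(L_\ell-L_0)_{\setminus B_\ell}\|_F^2\le4\cdot16\cdot\frac r{100}<r.$$

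Undoing the normalization gives the second bound in (3). ∎

### Appendix A.2. Proof of Theorem 2

The initial replacement changes only corrupted entries. On the event of Theorem 1, the rounded tensor $\hat L$ is exact outside at most $n/(5g)$ slices. This is less than $\frac12\lfloor n/g\rfloor$. Hence a majority of the pairs satisfy $\hat{\mathbf L}(I,J)=\mathbf L_0(I,J)$.

It suffices to show that, with high probability, every pair succeeds when supplied with its true submatrix. Let $d=\operatorname{rank}\mathbf L_0\le rn_3$. The case $d=0$ is immediate. Otherwise, general position shows that the range of $F$ contains every row of $\mathbf L_0(:,J)$. It also shows that the rows of $F$ in any $r$ slices have rank $d$.

**The weights.** Let $F_w$ be the weighted matrix. By Hadamard's inequality, initially $\det(F_w^\top F_w)\le\Lambda^{2d}$. Halving the weight of slice $j$ multiplies this determinant by

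$$\det(I-\tfrac34\Pi_{jj})\le\exp(-6rn_3/g),$$

where $\Pi_{jj}$ is the diagonal block of that slice.

After $x$ halvings, there are $r$ slices that have each been halved at most $x/(g-r+1)\le2x/g$ times. Their unweighted Gram determinant is a positive integer. Consequently,

$$4^{-2dx/g}\le\det(F_w^\top F_w)\le\Lambda^{2d}\exp(-6rn_3x/g).$$

This gives $x\le g\log\Lambda$, so the pair is not abandoned. The range of $F_w$ is invariant under cyclic shifts. Thus every diagonal entry of the final $\Pi$ is at most $\mu:=8r/g$.

**The regressions.** These weights depend only on $L_0$, so they are independent of the labels. Let

$$\mathcal K=\{z:\Pi z=z,\ \|z\|_1=1\}.$$

For $z\in\mathcal K$, we have $\|z\|_2=\|\Pi z\|_2\le\sqrt\mu$. Also,

$$\mathbb E\sup_{z\in\mathcal K}\langle\epsilon,z\rangle\le\mathbb E\|\Pi\epsilon\|_\infty\le\sqrt{2\mu\log(2N)}.$$

Apply Lemma A1 to one horizontal slice, with $u^2=112\mu\log N$. With probability at least $1-N^{-14}$, every $z\in\mathcal K$ satisfies

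$$\sum_e\xi_e|z_e|\ge\gamma-15\sqrt{\mu\log N}>0.$$

Moving from the true weighted slice by a vector $z$ in the range of $F_w$ increases the loss by at least $\sum_e\xi_e|z_e|$. The true slice is therefore the unique minimizer. The argument for lateral slices is identical.

There are at most $2n^2$ regressions. Including Theorem 1, the total failure probability is at most $4N^{-12}\le N^{-10}$.

Finally, $\operatorname{rank}\mathbf L_0(I,J)=\operatorname{rank}\mathbf L_0$ implies

$$\mathbf L_0=\mathbf L_0(:,J)\,\mathbf L_0(I,J)^\dagger\,\mathbf L_0(I,:).$$

A majority of the pairs thus return $L_0$. We may discard any pair whose submatrix has an entry larger than $\Lambda$ in absolute value. The remaining regressions are linear programs of bit size polynomial in $N$ and $\log2\Lambda$, which gives the running time. ∎
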